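\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\K{\mathcal{K}}
\def\sH{\mathsf{H}}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic Online Optimization without convexity.\\ Application to volatility forecasting over an arbitrary range.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that efficient fast-rate calibration does not require convexity in the parameter. Consider a forecaster that depends on $d$ parameters through a fixed number of bounded linear indices and a fixed smooth, identifiable link. We give a deterministic polynomial-time algorithm whose stochastic regret is $O(d\log T)$ plus a term independent of $T$ and polynomial in $d$. The bound is any-time valid in misspecified and adversarial environments. It applies to gaussian AR-ARCH forecasters whose variances range over any fixed ratio $R$, where $R<2$ was needed before, and to Student likelihoods on arbitrary data. It also gives a fully polynomial agnostic learner with error $\mathrm{OPT}+\epsilon$ for a sigmoid neuron with bounded labels and pre-activations. The proof approximates the link by a polynomial of constant degree, anchored at the forecaster's own prediction. Finally, with exogenous regressors, plug-in calibration of the volatility is NP-hard for every $R>2$.
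\end{abstract}

\section{Introduction}

A parametric forecaster is indexed by a convex body $\K\subset\R^d$. At step $t$ the parameter $x$ incurs a random loss $\ell_t(x)$, and a sequential algorithm incurs a loss $\widehat\ell_t$. Following \cite{W21}, we compare them through the stochastic regret
\begin{equation}\label{eq:regret}
Regret_T=\sup_{x\in\K}\sum_{t=1}^T\E_{t-1}\big[\widehat\ell_t-\ell_t(x)\big],\qquad T\ge1,
\end{equation}
where $\E_{t-1}$ is the conditional expectation given the past. For the logarithmic score, \eqref{eq:regret} is a difference of cumulative Kullback-Leibler (KL) divergences. In a deterministic environment it is the usual regret.

\cite{W21} proved that the Online Newton Step (ONS) has a logarithmic stochastic regret under stochastic exp-concavity, a condition that forces the conditional risks to be convex. This is a severe constraint for volatility models. If the true variance is $\sigma^2$, the gaussian risk $\log v+\sigma^2/v$ is convex only for $v\le2\sigma^2$. His results on ARCH models therefore confine all variances, true and predicted, to an interval whose endpoints have a ratio $R<2$. He singles this out as the main restriction of the approach.

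The obstacle is computational, since a Bayesian mixture over a grid of $\K$ needs no convexity but has a cost exponential in $d$. The same obstacle arises for Student likelihoods, and for a single neuron under the quadratic loss, which can have exponentially many local minima \citep{AHW}.

Our main result, Theorem \ref{th:main} in Section \ref{sec:main}, removes convexity for all these models at once. If the forecaster depends on $x$ through a fixed number of bounded linear indices and a smooth identifiable link, then a polynomial-time algorithm satisfies, with probability $1-\delta$,
\[
Regret_T\le O(d\log T)+d^{O(1)}\log(2/\delta)\qquad\text{for all }T\ge1 .
\]
When parameters and regressors have bounded Euclidean norms, the bound is $O(d\log(2T)+\log\delta^{-1})$. The order $d\log T$ is optimal as $T\to\infty$, already for linear regression \citep{V01}.

The idea can be seen on the quadratic loss with an increasing link $F$. If we predict $F(a)$ and the competitor predicts $F(u)$, with $u=x^Tz$, the instantaneous regret is
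\[
2(y-F(a))(F(u)-F(a))-(F(u)-F(a))^2 .
\]
Replacing $F(u)$ by a polynomial makes the first term linear in the monomials of $x$. A uniform approximation needs an accuracy that vanishes with $T$, and hence a growing degree. But the second term is at most $-c(u-a)^2$. It absorbs an approximation error $\varepsilon(u-a)^2$ for a small \emph{constant} $\varepsilon$, and a constant degree achieves such an error. The polynomial then depends on $a$, so we choose $a$ by a fixed point argument. ONS learns the linear part of the polynomial. A matrix version of Bernstein Online Aggregation (BOA) learns the remainder, at a price that does not grow with $T$.

In Section \ref{sec:appli} we apply the result to gaussian AR-ARCH forecasters with any ratio $R$, to Student forecasters and to single neurons. In Section \ref{sec:hard} we show that the threshold $2$ is exact for plug-in algorithms such as ONS, unless $\mathrm{NP}=\mathrm{RP}$. Our algorithm escapes this barrier because it reads the current regressors before choosing its parameter. We also show, under the hardness of noisy sparse parities, that our exponents cannot be bounded uniformly in $R$.

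Efficient logarithmic regret is classical for exp-concave losses \citep{HAK}. The improper algorithms of \cite{Foster} and \cite{JGR} improve the constants for the logistic loss, which is convex. For non-convex losses, \cite{SN} obtain the rate $\sqrt T$ with a global optimization oracle. \cite{GLH} and \cite{Barakat} obtain the rates $T^{2/3}$ and $\sqrt T$ when one reparametrization of $\K$ makes all the losses convex. We do not assume that such a reparametrization exists. A practical recursive estimator of the volatility is proposed by \cite{WW}.

For a single neuron, efficient algorithms are known in the well-specified case \citep{KKKS} and with the error $O(\mathrm{OPT})+\epsilon$ \citep{FCG,GGKS}. The error $\mathrm{OPT}+\epsilon$ is reached by uniform polynomial approximation \citep{SSS}. For the sigmoid this costs $d^{O(\log(1/\epsilon))}$ in general. On Euclidean balls it costs a power of $1/\epsilon$ that grows with the slope. To our knowledge, polynomial time and the regret $O(d\log T)$ had not been obtained together for these non-convex models.

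Several of our tools are borrowed. Negative quadratic terms drive the fast rates of \cite{Audibert}, \cite{RS} and \cite{HZC}. Predicting at a fixed point is the principle of defensive forecasting \citep{VTS}. Matrix exponential weights are due to \cite{TRW}. Their second-order correction appears in \cite{SL} and is the analogue of the one in BOA \citep{W17}. The trace argument goes back to \cite{AW}. The new ingredient is the anchored approximation of constant degree, with the splitting that keeps the leading term linear in $d$.

\section{Preliminaries and assumptions}

We write $\|\cdot\|$ for Euclidean, operator and dual norms. A filtration $(\mathcal F_t)$ is given, and a quantity of step $t$ is predictable if it is $\mathcal F_{t-1}$-measurable. A bar denotes a conditional expectation, as in $\bar g_t=\E_{t-1}[g_t]$. Costs count arithmetic operations, with $O(N^3)$ for the exponential of an $N\times N$ matrix; we do not track rounding. The longer proofs are in Appendix \ref{sec:proofs}.

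Fix the number $r$ of indices and let $U=[0,1]^r$.

\medskip
\noindent{\bf (A1)} The convex body $\K$ contains $0$ and lies in the unit ball. A predictable affine map $u_t(x)=\zeta_t+Z_tx$ with $u_t(\K)\subset U$ is known before the prediction of step $t$. The rows of $Z_t$ have norm at most $B$, with $B\ge1$.

\medskip
Only the inclusion $u_t(\K)\subset U$ is a real constraint. By John's theorem there are coordinates in which $0\in\K$ and $\K-\K$ lies between the balls of radii $d^{-1/2}$ and $1$. Then {\bf (A1)} holds with $B=\sqrt d$.

\medskip
\noindent{\bf (A2)} The link $F$ is a $C^3$ map from $U$ to a separable Banach space $E$.

\medskip
\noindent{\bf (A3)} There are constants $\mu,G,L>0$ and predictable $L$-Lipschitz maps $\pi_t:E\to U$, known before the prediction, with the following property. Every predictable $f\in E$ can be turned into a forecast, with loss $\widehat\ell_t$. One then observes an $\mathcal F_t$-measurable linear form $g_t\in E^*$ such that, a.s., $\E_{t-1}[\exp(\|g_t\|/G)]\le2$ and
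\[
\E_{t-1}\big[\widehat\ell_t-\ell_t(x)\big]\le\bar g_t\big(f-F(u_t(x))\big)-\mu\|u_t(x)-\pi_t(f)\|^2,\qquad x\in\K .
\]

Conditional expectations in $E^*$ are taken in the weak$^*$ sense. Condition {\bf (A3)} asks for curvature in the space of forecasts, and for the index to be recoverable from the forecast. It does not make $\ell_t$ or its risk convex in $x$. We verify it in two general situations.

\begin{proposition}\label{prop:sc}
Let $E$ be Euclidean and let $\mathcal C\supset F(U)$ be closed and convex. Let $\pi:\mathcal C\to U$ be $L$-Lipschitz with $\pi(F(u))=u$. Assume that $\ell_t(x)=\varphi_t(F(u_t(x)))$ where, for all $\theta,\theta'\in\mathcal C$, we have $\E_{t-1}[\exp(2\|\nabla\varphi_t(\theta)\|/G)]\le2$ and
\[
\E_{t-1}[\varphi_t(\theta)-\varphi_t(\theta')]\le\E_{t-1}[\nabla\varphi_t(\theta)]^T(\theta-\theta')-\tfrac\alpha2\|\theta-\theta'\|^2 .
\]
Then {\bf (A3)} holds with $\mu=\alpha/(2L^2)$. The forecast may be required to lie in any known predictable closed convex set $\mathcal C_t$ with $F(u_t(\K))\subset\mathcal C_t\subset\mathcal C$.
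\end{proposition}
\begin{proof}
We use the treatment of constraints of \cite{CO}. Predict the projection $\theta$ of $f$ on $\mathcal C_t$ and set $\pi_t(f)=\pi(\theta)$. Let $n$ be the unit vector along $f-\theta$, or $0$ if $f=\theta$, and let $g_t=\nabla\varphi_t(\theta)+\|\nabla\varphi_t(\theta)\|n$. Then $g_t^T(f-\theta)\ge0$, and $n^T(\theta-\theta')\ge0$ for $\theta'\in\mathcal C_t$. Hence $g_t^T(f-\theta')\ge\nabla\varphi_t(\theta)^T(\theta-\theta')$. Take $\theta'=F(u)$ with $u=u_t(x)$, and use $\|u-\pi(\theta)\|\le L\|F(u)-\theta\|$.
\end{proof}

\begin{proposition}\label{prop:lik}
Let $(p_u)_{u\in U}$ be positive continuous densities with respect to a probability on a compact metric space $\mathcal Y$. Let $E=C(\mathcal Y)$, $F(u)=\log p_u$ and $\ell_t(x)=-\log p_{u_t(x)}(y_t)$. Assume that a map $\pi$ from densities to $U$ is $L$-Lipschitz in total variation and satisfies $\pi(p_u)=u$. Then {\bf (A3)} holds with $\mu=2/L^2$ and $G=3$, whatever the sequence $(y_t)$.
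\end{proposition}
\begin{proof}
Predict $q_f=e^f/\int e^f$. Set $\pi_t(f)=\pi(q_f)$ and $g_t(h)=\int hq_f-h(y_t)$, so that $\|g_t\|\le2$. The map $f\mapsto q_f$ is $1$-Lipschitz in total variation, because the derivative of $q_f(A)$ along $h$ is the covariance of $1_A$ and $h$ under $q_f$. We have the identity
\[
\log p_u(y_t)-\log q_f(y_t)=g_t(f-F(u))-KL(q_f,p_u),
\]
and Pinsker's inequality gives $KL(q_f,p_u)\ge2\|u-\pi(q_f)\|^2/L^2$.
\end{proof}

By Lipschitz extension, such a map $\pi$ exists whenever $\|u-u'\|$ is bounded by a multiple of the total variation distance between $p_u$ and $p_{u'}$.

\section{Lifted BOA-ONS achieves fast-rate stochastic regrets}\label{sec:main}

\subsection{Anchored surrogates of the link}

For $k\ge1$ and $a,u\in U$, let
\[
\tilde u=(r+1)^{-1/2}(1,u),\qquad e(a,u)=(u-a)\otimes\tilde u^{\otimes(k-1)} .
\]
Note that $\|e(a,u)\|\le\|u-a\|$.

\begin{definition}
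An $\varepsilon$-corrector of degree $k$ is a symmetric matrix $\sH(a)$, whose entries are Lipschitz maps from $U$ to $E$, such that
\begin{equation}\label{eq:corr}
\big\|F(u)-F(a)-F'(a)(u-a)-e(a,u)^T\sH(a)e(a,u)\big\|\le\varepsilon\|u-a\|^2,\qquad a,u\in U .
\end{equation}
We set $H=1\vee\sup_a\sum_{i,j}\|\sH_{ij}(a)\|$.
\end{definition}

A form $g\in E^*$ acts entrywise and gives a real symmetric matrix $g(\sH(a))$ of norm at most $H\|g\|$.

\begin{proposition}\label{prop:corr}
Under {\bf (A2)}, for every $\varepsilon>0$ there is an $\varepsilon$-corrector whose degree depends only on $F$ and $\varepsilon$.
\end{proposition}
\begin{proof}
The first-order Taylor remainder is $\sum_{i,j}(u-a)_i(u-a)_jQ_{ij}(a,u)$, where
\[
Q_{ij}(a,u)=\int_0^1(1-s)\,\partial_{ij}F(a+s(u-a))\,ds
\]
is Lipschitz in $(a,u)$. Replace $Q_{ij}(a,u)$ by the Bernstein polynomial $\E[Q_{ij}(a,\xi/l)]$, where $\xi$ has independent binomial coordinates with parameters $(l,u_1),\dots,(l,u_r)$. It has degree at most $rl$ in $u$, its coefficients are Lipschitz in $a$, and its error is $O(l^{-1/2})$ uniformly. Take $l$ large and $k=rl+1$. Every monomial $(u-a)_i(u-a)_ju^\beta$ with $|\beta|\le k-1$ is a constant multiple of a product of two coordinates of $e(a,u)$. This defines $\sH(a)$.
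\end{proof}

We now make $e(a,u_t(x))$ linear in a lift of $x$. Let
\[
\tilde x=2^{-1/2}\big(1,x,\sqrt{1-\|x\|^2}\big),\qquad w(x)=\tilde x^{\otimes k}\in\R^N,\qquad N=(d+2)^k ,
\]
so that $w(x)$ is a unit vector. Define
\[
D_t(a)=\sqrt2\begin{pmatrix}\zeta_t-a&Z_t&0\end{pmatrix},\qquad
C_t=\sqrt{\frac2{r+1}}\begin{pmatrix}1&0&0\\ \zeta_t&Z_t&0\end{pmatrix},\qquad
\Psi_t(a)=D_t(a)\otimes C_t^{\otimes(k-1)} .
\]
For $u=u_t(x)$ we have $D_t(a)\tilde x=u-a$ and $C_t\tilde x=\tilde u$. Frobenius norms give $\|D_t(a)\|^2\le4rB^2$ and $\|C_t\|^2\le4B^2$. Therefore
\begin{equation}\label{eq:lift}
\Psi_t(a)w(x)=e(a,u_t(x)),\qquad\|\Psi_t(a)\|^2\le\Lambda:=r(2B)^{2k}.
\end{equation}
By \eqref{eq:corr} and \eqref{eq:lift}, $F(u_t(x))$ is affine in the pair $(x,w(x)w(x)^T)$ up to an error $\varepsilon\|u_t(x)-a\|^2$. We learn the two components separately and impose no consistency between them.

\subsection{The stochastic regret analysis of Lifted BOA-ONS}

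Let $\kappa=\mu/6$ and fix a $(\kappa/G)$-corrector $\sH$, of degree $k$. Set
\[
\tau=\frac{8G^2H}\kappa,\qquad J=\tau H+\frac\kappa4,\qquad\eta=\frac\kappa{16\Lambda J^2},\qquad\Gamma=2G\sup_{a\in U}\|F'(a)\|+6\kappa\sqrt r .
\]
The constants $k$, $\tau$, $J$ and $\Gamma$ do not depend on $d$, $B$, $T$ or $\delta$.

\begin{algorithm}[h]
\caption{Lifted BOA-ONS}\label{alg}
{\bf Initialization:} $x_1=0$, $A_0=\kappa I_d$ and $S_0=0\in\R^{N\times N}$.\\
At each step $t\ge1$, set $b_t=u_t(x_t)$, $W_t=e^{S_{t-1}}/\tr e^{S_{t-1}}$ and, for $a\in U$,
\[
f_t(a)=F(a)+F'(a)(b_t-a)+\tr\big[\Psi_t(a)W_t\Psi_t(a)^T\sH(a)\big]\in E .
\]
{\bf Anchor:} find $a_t\in U$ such that
\begin{equation}\label{eq:anchor}
\|a_t-\pi_t(f_t(a_t))\|\le\|a_t-b_t\|/4+1/t .
\end{equation}
{\bf Predict:} the forecast that {\bf (A3)} associates with $f_t(a_t)$.\\
{\bf Observe:} $g_t$.\\
{\bf ONS recursion:} with $h_t=F'(a_t)^*g_t+2\kappa(b_t-a_t)\in\R^r$,
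\[
A_t=A_{t-1}+\kappa Z_t^TZ_t,\qquad x_{t+1}=\arg\min_{x\in\K}\big\{h_t^TZ_tx+\tfrac12(x-x_t)^TA_t(x-x_t)\big\}.
\]
{\bf BOA recursion:} with $J_t=g_t(\sH(a_t))\,1\{\|g_t\|\le\tau\}+\frac\kappa4I$,
\[
X_t=\Psi_t(a_t)^TJ_t\Psi_t(a_t),\qquad S_t=S_{t-1}-\eta X_t-\eta^2X_t^2 .
\]
\end{algorithm}

The anchor solves an approximate fixed point problem in dimension $r$. The tolerance in \eqref{eq:anchor} is relative to $\|a_t-b_t\|$, which makes the search cheap.

\begin{proposition}\label{prop:anchor}
A predictable solution of \eqref{eq:anchor} can be found with $O(\Lambda^r\log(2t))$ evaluations of $\pi_t\circ f_t$.
\end{proposition}

\begin{theorem}\label{th:main}
Under {\bf (A1)}, {\bf (A2)} and {\bf (A3)}, with probability at least $1-4\delta$, Algorithm \ref{alg} satisfies for every $T\ge1$
\[
Regret_T\le\frac{5\Gamma^2}\kappa\Big(d\log(3\sqrt r\,BT)+2\log\delta^{-1}\Big)+\frac{32J^2\Lambda}\kappa\log\frac N\delta+(r+20)\kappa .
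\]
\end{theorem}

Thus there are constants $C$ and $k$, depending only on $(F,\mu,G)$, such that with probability $1-\delta$
\begin{equation}\label{eq:short}
Regret_T\le C\big(d\log(2BT)+B^{2k}\log(2d/\delta)\big),\qquad T\ge1 .
\end{equation}
The event is the same for all $x\in\K$, so the competitor may be chosen in hindsight. In a deterministic environment, \eqref{eq:short} holds surely with $\delta=1/2$.

Step $t$ uses $O(d^{3k}+d^{2k}B^{2kr}\log(2t))$ operations and one ONS projection. It also uses $O(B^{2kr}\log(2t))$ evaluations of $F$, $F'$, $\sH$, $\pi_t$ and $g_t$. With $B=O(\sqrt d)$, all these counts are $d^{O(1)}\log(2t)$.

When $B=O(1)$, the exponent of the cost can be made independent of the link. Stack the matrices $\Psi_s(a_s)$, $s<t$, into $\Theta$. Then $S_{t-1}=\Theta^TP\Theta$, where $P$ is block diagonal with blocks $-\eta J_s-\eta^2J_s\Psi_s(a_s)\Psi_s(a_s)^TJ_s$. With $\phi(z)=(e^z-1)/z$,
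\[
e^{S_{t-1}}=I+\Theta^T\phi(P\Theta\Theta^T)P\Theta,\qquad
\Psi_s(a)\Psi_t(a')^T=D_s(a)D_t(a')^T\otimes(C_sC_t^T)^{\otimes(k-1)} .
\]
Hence $f_t(a)$ depends only on Gram blocks that cost $O(d)$ each, and it can be evaluated in $O(t^3+t^2d)$ operations.

\section{Lifted BOA-ONS for probabilistic forecasting and regression}\label{sec:appli}

\subsection{Gaussian AR-ARCH forecasting over an arbitrary range}

Let the mean $m_t(x)$ and the variance $v_t(x)$ be predictable affine functions of $x$. Assume that, for some known predictable scale $s_t>0$ and constants $M\ge1$ and $R\ge2$,
\begin{equation}\label{eq:range}
|m_t(x)|\le Ms_t,\qquad s_t^2\le v_t(x)\le Rs_t^2,\qquad x\in\K .
\end{equation}
The index $u_t(x)$ is the pair $(m_t(x)/s_t,v_t(x)/s_t^2)$, mapped affinely from $[-M,M]\times[1,R]$ to $[0,1]^2$. We use coordinates in which {\bf (A1)} holds. In both examples below, a translation and a dilation give $B=O(\sqrt d)$.

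\begin{example}[Clipped AR-ARCH]
The model of \cite{W21} has $|m_t(x)|\le\overline\sigma/2$ and
\[
v_t(x)=c\overline\sigma^2/2+\sum_{j=1}^qx_j(y_{t-j}^2\wedge\overline\sigma^2),\qquad x_j\ge0,\quad\sum_jx_j\le1-c/2 .
\]
It satisfies \eqref{eq:range} with $s_t^2=c\overline\sigma^2/2$, $R=2\vee(2/c)$ and $M=\sqrt R$. His analysis requires $1<c<2$. We allow any $0<c<2$.
\end{example}

\begin{example}[Unclipped AR-ARCH]
Let $m_t=\sum_{j\le q}\phi_jy_{t-j}$ with $\|\phi\|\le1$, and $v_t=\alpha_0+\sum_{j\le q}\alpha_jy_{t-j}^2$ with all $\alpha_j\in[\underline\alpha,R\underline\alpha]$, where $0<\underline\alpha\le1$. Then \eqref{eq:range} holds with $s_t^2=\underline\alpha(1+\sum_jy_{t-j}^2)$ and $M=\underline\alpha^{-1/2}$. The volatilities are unbounded and the series may be explosive.
\end{example}

Let $P_t$ be the conditional law of $y_t$ and let $\mathcal N_t(x)=\mathcal N(m_t(x),v_t(x))$. Differences of KL divergences are understood as differences of conditional risks.

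\begin{theorem}\label{th:gauss}
Assume \eqref{eq:range} and $\E_{t-1}[\exp(y_t^2/(G_0s_t)^2)]\le2$ for some $G_0\ge1$. Algorithm \ref{alg}, with a degree $k=O(\sqrt R\log(RMG_0))$, produces predictable parameters $\widehat x_t\in\K$ such that, with probability $1-\delta$, for all $T\ge1$ and $x\in\K$,
\[
\sum_{t=1}^TKL(P_t,\mathcal N_t(\widehat x_t))-\sum_{t=1}^TKL(P_t,\mathcal N_t(x))\le C_1d\log(2BT)+C_2B^{2k}\log(2d/\delta).
\]
The constants depend only on $(R,M,G_0)$, and $C_1$ is polynomial in them.
\end{theorem}

Each forecast is a single gaussian law of the model, so this is exactly the regret studied by \cite{W21}. The law $P_t$ need not be gaussian, and its mean and variance may lie outside the range of the model. In both examples, evaluating $\pi_t$ amounts to a projection on a trapezoid.

GARCH models can be treated through their ARCH($\infty$) form. Take $q=\infty$ in the first example, with $m_t=0$ and $x_j\le C_0\rho^j$ for some $\rho<1$. For a given horizon $T$, keeping $O(\log T)$ lags changes the cumulative risk by $O(1)$, because the risk is Lipschitz in $v$. In the coordinates $\rho^{-j/2}x_j$, both the parameters and the regressors are bounded in $\ell^2$. Thus $B=O(1)$ and the regret is $O(\log^2T+\log\delta^{-1})$, for every $R$.

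\subsection{Student forecasting without any assumption on the data}

\begin{theorem}\label{th:student}
Assume \eqref{eq:range} and fix $\nu>0$. Let $\ell_t(x)$ be the logarithmic score of the Student law with $\nu$ degrees of freedom, location $m_t(x)$ and scale $v_t(x)^{1/2}$. For every real-valued process $(y_t)$, the densities produced by Algorithm \ref{alg} satisfy \eqref{eq:short} with probability $1-\delta$. The constants $C$ and $k$ depend only on $(\nu,M,R)$.
\end{theorem}

In particular the bound holds for every individual sequence. Here the forecasts need not be Student laws, and evaluating $\pi_t$ and $g_t$ requires one-dimensional integrals. A constant scale gives robust linear regression with the non-convex Cauchy or Student loss.

\subsection{Agnostic learning of a single neuron}

\begin{corollary}\label{cor:neuron}
Let $\sigma:[-1,1]\to[0,1]$ be $C^3$ with $\sigma'>0$, for instance a sigmoid of any fixed slope. Let $\K$ be as in {\bf (A1)}. For every sequence with $y_t\in[0,1]$, $\|z_t\|\le B$ and $\sup_{x\in\K}|x^Tz_t|\le1$, the predictions $\widehat y_t$ of Algorithm \ref{alg} satisfy
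\[
\sum_{t=1}^T(\widehat y_t-y_t)^2-\min_{x\in\K}\sum_{t=1}^T(\sigma(x^Tz_t)-y_t)^2\le\mathcal R_T:=C\big(d\log(2BT)+B^{2k}\log(2d)\big),
\]
where $C$ and $k$ depend only on $\sigma$. For iid data, the average $\widehat h$ of the first $T$ prediction rules satisfies
\[
\E[(\widehat h(z)-y)^2]\le\min_{x\in\K}\E[(\sigma(x^Tz)-y)^2]+\mathcal R_T/T .
\]
\end{corollary}
\begin{proof}
Apply Proposition \ref{prop:sc} with $u_t(x)=(1+x^Tz_t)/2$, $F(u)=\sigma(2u-1)$, $\mathcal C=F(U)$, $\pi=F^{-1}$ and $\varphi_t(\theta)=(\theta-y_t)^2$. Then use \eqref{eq:short} in a deterministic environment. For iid data, the rule $z_t\mapsto\widehat y_t$ is independent of $(z_t,y_t)$. Take expectations and use the convexity of the square.
\end{proof}

Hence the error $\mathrm{OPT}+\epsilon$ is reached in expectation in time polynomial in $d$, $B$ and $1/\epsilon$, for every distribution. This covers $\|x\|_1\le1$ and $\|z\|_\infty\le1$, where $B=\sqrt d$. On Euclidean balls, $O((d/\epsilon)\log(2d/\epsilon))$ observations suffice, and the exponent of the running time does not depend on $\sigma$.

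The statistical query lower bounds for the sigmoid concern a different setting. They use gaussian regressors, and they measure correlation \citep{GGK} or allow labels with no fixed bound \citep{DKPZ}.

\section{The computational price of the volatility range}\label{sec:hard}

We consider volatility forecasting with exogenous regressors, for a rational $R>1$. At step $t$ the algorithm reads $z_t\in[0,1]^d$, predicts $\widehat v_t>0$ and observes $y_t^2\in[1,R]$. The loss and the competitors are
\[
\psi(v,y^2)=\log v+y^2/v,\qquad v_t(x)=1+(R-1)x^Tz_t,\qquad\K=\{x\ge0:\|x\|_1\le1\}.
\]
Theorem \ref{th:gauss} applies to this problem.

An algorithm, possibly randomized, is \emph{efficient with exponents} $c,\beta>0$ if the following holds for every sequence whose entries are rationals with $O(\log d)$ bits. It runs for $T$ steps in time $O((dT)^c)$, and its regret is $O(d^cT^{1-\beta})$ with probability at least $3/4$. The constants may depend on $R$. The algorithm is \emph{plug-in} if $\widehat v_t=v_t(x_t)$ for some $x_t\in\K$ computed before $z_t$ is read. ONS, online gradient descent and the quasi-maximum likelihood estimator are plug-in.

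\begin{theorem}\label{th:hard}
\begin{enumerate}
\item If $R\le2$, there is an efficient plug-in algorithm. If $R>2$, maximizing the quasi-likelihood over $\K$ to inverse polynomial accuracy is NP-hard, and there is no efficient plug-in algorithm unless $\mathrm{NP}=\mathrm{RP}$.
\item Suppose that for every $R$ there is an efficient algorithm, plug-in or not, with exponents independent of $R$. Then there is a constant $c'$ such that, for every $l$, parities of $l$ out of $d$ uniform bits with some constant noise rate $\eta_l>0$ can be distinguished from random labels in time $O(d^{c'})$.
\end{enumerate}
\end{theorem}

The conclusion of the second part is widely believed to be false. The known algorithms at constant noise take time $d^{\Omega(l)}$, see \cite{Valiant}.

\section{Conclusion and future works}

For forecasters built on a few bounded linear indices, smoothness and identifiability suffice to obtain the optimal rate $O(d\log T)$ in polynomial time. For the volatility, the factor $2$ is the exact limit of efficient plug-in calibration, and Lifted BOA-ONS handles every fixed range.

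Our exponents and constants are large, and we make no claim about practical performance. The exponent in Theorem \ref{th:gauss} is of order $\sqrt R\log R$, while the proof of Theorem \ref{th:hard} only embeds parities of size about $\log\log R$. The right order is open. The lower bounds use exogenous regressors, and we have not proved them for purely autoregressive ones. It would also be useful to adapt to unknown $\mu$ and $G$, and to reduce the rate $\log^2T$ to $\log T$ for GARCH models.

\appendix

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:anchor}}

The map $a\mapsto\Psi_t(a)$ is bounded by $\sqrt\Lambda$ and is $\sqrt\Lambda$-Lipschitz, and $\|W_t\|\le1$. Hence $\Phi=\pi_t\circ f_t:U\to U$ is $L'$-Lipschitz for a known $L'=O(\Lambda)$. By Brouwer's theorem it has a fixed point $a^*$.

Let $j_t=\lceil\log_2t\rceil$. For $0\le j\le j_t$, cover the box $U_j=\{a\in U:\|a-b_t\|_\infty\le2^{-j}\}$ by a regular grid in $U_j$ with covering radius $2^{-j}/(16(1+L'))$. Each grid has $O(\Lambda^r)$ points.

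Let $j\le j_t$ be the largest index such that $a^*\in U_j$, and let $a$ be the point of grid $j$ closest to $a^*$. Then
\[
\|a-\Phi(a)\|\le(1+L')\|a-a^*\|\le2^{-j}/16 .
\]
If $j=j_t$, this is at most $1/t$. Otherwise $\|a^*-b_t\|>2^{-j-1}$, so that $\|a-b_t\|\ge2^{-j}/4$. In both cases $a$ satisfies \eqref{eq:anchor}. The first grid point that satisfies \eqref{eq:anchor}, in a fixed order, is predictable. \qed

\subsection{Proof of Theorem \ref{th:main}}

We apply Lemmas \ref{lem:ons} and \ref{lem:boa} of Appendix \ref{sec:aux}. Since $\|h_t\|\le\sup_a\|F'(a)\|\,\|g_t\|+2\kappa\sqrt r$, Jensen's inequality gives
\[
\E_{t-1}[e^{\|h_t\|/\Gamma}]\le e^{1/3}\,\E_{t-1}[e^{\|g_t\|/(2G)}]\le e^{1/3}\sqrt2\le2 .
\]
Also $\|J_t\|\le J$, so that $\eta\|X_t\|\le\eta\Lambda J=\kappa/(16J)\le1/4$. Both lemmas therefore apply. We work on the intersection of their events, which has probability at least $1-4\delta$.

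Fix $T\ge1$ and $x\in\K$. Write $u_t=u_t(x)$, $w=w(x)$, $\Psi_t=\Psi_t(a_t)$, $e_t=\Psi_tw$ and $p_t=\pi_t(f_t(a_t))$. The moment condition in {\bf (A3)} gives $\|\bar g_t\|\le G$ and $\E_{t-1}[\|g_t\|^2]\le2G^2$. Combining {\bf (A3)} with \eqref{eq:corr} for $\varepsilon=\kappa/G$, we obtain
\begin{equation}\label{eq:split}
\E_{t-1}[\widehat\ell_t-\ell_t(x)]\le\Delta_t^{(1)}+\Delta_t^{(2)}+\kappa\|u_t-a_t\|^2-\mu\|u_t-p_t\|^2,
\end{equation}
where
\[
\Delta^{(1)}_t=\bar g_t\big(F'(a_t)(b_t-u_t)\big),\qquad
\Delta^{(2)}_t=\tr\big[\Psi_tW_t\Psi_t^T\,\bar g_t(\sH(a_t))\big]-e_t^T\,\bar g_t(\sH(a_t))\,e_t .
\]

\emph{The linear part.} By the definition of $h_t$ and the identity
\[
2(b_t-a_t)^T(b_t-u_t)-\|b_t-u_t\|^2=\|b_t-a_t\|^2-\|u_t-a_t\|^2,
\]
we have
\[
\Delta^{(1)}_t=\bar h_t^T(b_t-u_t)-\kappa\|b_t-u_t\|^2+\kappa\|u_t-a_t\|^2-\kappa\|b_t-a_t\|^2 .
\]
Lemma \ref{lem:ons} then gives
\begin{equation}\label{eq:part1}
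\sum_{t\le T}\Delta^{(1)}_t\le\mathcal R^{ons}_T+\kappa\sum_{t\le T}\big(\|u_t-a_t\|^2-\|b_t-a_t\|^2\big).
\end{equation}

\emph{The remainder.} The bias due to the truncation satisfies
\[
\big\|\E_{t-1}\big[g_t(\sH(a_t))1\{\|g_t\|>\tau\}\big]\big\|\le H\,\E_{t-1}[\|g_t\|^2]/\tau\le\kappa/4 .
\]
Thanks to the shift $\frac\kappa4I$ in $J_t$, it follows that
\[
\bar g_t(\sH(a_t))\preceq\bar J_t\preceq\bar g_t(\sH(a_t))+\tfrac\kappa2I .
\]
Since $\Psi_tW_t\Psi_t^T\succeq0$ and $\|e_t\|\le\|u_t-a_t\|$, we get
\[
\Delta^{(2)}_t\le\tr(W_t\bar X_t)-w^T\bar X_tw+\tfrac\kappa2\|u_t-a_t\|^2 .
\]
Next, $X_tw=\Psi_t^TJ_te_t$ and $\bar X_tw=\Psi_t^T\bar J_te_t$. Hence the second-order terms of Lemma \ref{lem:boa} satisfy
\[
\eta\big(\|X_tw\|^2+\|(X_t-\bar X_t)w\|^2\big)\le5\eta\Lambda J^2\|e_t\|^2\le\tfrac\kappa2\|u_t-a_t\|^2 ,
\]
and that lemma gives
\begin{equation}\label{eq:part2}
\sum_{t\le T}\Delta^{(2)}_t\le\frac2\eta\log\frac N\delta+\kappa\sum_{t\le T}\|u_t-a_t\|^2 .
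\end{equation}

\emph{The anchor.} Summing \eqref{eq:split} and using \eqref{eq:part1}, \eqref{eq:part2} and $\mu=6\kappa$, the regret against $x$ is at most
\[
\mathcal R_T^{ons}+\frac2\eta\log\frac N\delta+\kappa\sum_{t\le T}\Big(3\|u_t-a_t\|^2-6\|u_t-p_t\|^2-\|b_t-a_t\|^2\Big).
\]
By the triangle inequality and \eqref{eq:anchor},
\[
3\|u_t-a_t\|^2-6\|u_t-p_t\|^2\le6\|a_t-p_t\|^2\le\tfrac34\|a_t-b_t\|^2+12/t^2 .
\]
The last sum is therefore at most $\sum_{t\ge1}12/t^2\le20$. Substituting the values of $\mathcal R_T^{ons}$ and $\eta$ ends the proof. \qed

\subsection{Proof of Theorem \ref{th:gauss}}

Dividing $y_t$ by $s_t$ does not change differences of scores, so we take $s_t=1$. We identify $u\in U$ with $(m,v)\in[-M,M]\times[1,R]$ and use the natural parameter $F(u)=(m/v,1/v)$. Up to a constant, the score is
\[
\varphi_t(\theta)=\tfrac12\big(\theta_2y_t^2-2\theta_1y_t+\theta_1^2/\theta_2-\log\theta_2\big).
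\]
The map $F$ is projective, so it preserves convexity on $\{v>0\}$. Thus $\mathcal C=F(U)$ and $\mathcal C_t=F(u_t(\K))$ are compact and convex. A forecast in $\mathcal C_t$ equals $\mathcal N_t(\widehat x_t)$, where $\widehat x_t$ is its preimage of minimal norm in $\K$.

We check the hypotheses of Proposition \ref{prop:sc}. At $\theta=F(u)$ the gradient is $(m-y_t,(y_t^2-m^2-v)/2)$. Hence the moment condition holds with $G=O(G_0^2+M^2+R)$. The Hessian is deterministic, with quadratic form
\[
v(h_1-mh_2)^2+v^2h_2^2/2\ge\|h\|^2/(4M^2+2).
\]
The inverse $\pi=F^{-1}$ is given by $m=\theta_1/\theta_2$ and $v=1/\theta_2$, whose gradients are $(v,-mv)$ and $(0,-v^2)$. In the coordinates of $U$ it is $O(R)$-Lipschitz on $\mathcal C$. So {\bf (A3)} holds with $\mu$ of order $(MR)^{-2}$. In particular $G/\kappa$ and $\Gamma^2/\kappa$ are polynomial in $(R,M,G_0)$.

It remains to bound the degree. At the anchor $a=(m_0,v_0)$, a direct computation gives
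\[
F(u)-F(a)-F'(a)(u-a)=\frac1v\Big(\frac{m_0(v-v_0)^2}{v_0^2}-\frac{(m-m_0)(v-v_0)}{v_0},\ \frac{(v-v_0)^2}{v_0^2}\Big).
\]
The vector in parentheses is a quadratic form in $u-a$ with coefficients Lipschitz in $a$, and its norm is $O(MR^2)\|u-a\|^2$. With $T_k$ the Chebyshev polynomial, let
\[
\chi(v)=T_k\Big(\frac{R+1-2v}{R-1}\Big)\Big/T_k\Big(\frac{R+1}{R-1}\Big).
\]
Then $\chi(0)=1$, and on $[1,R]$ we have $|\chi|\le2\big(\frac{\sqrt R-1}{\sqrt R+1}\big)^k\le2e^{-2k/\sqrt R}$. So $(1-\chi(v))/v$ is a polynomial of degree $k-1$ within $2e^{-2k/\sqrt R}$ of $1/v$ on $[1,R]$.

Substituting it for $1/v$ gives, as in Proposition \ref{prop:corr}, a corrector of degree $k$ with $\varepsilon=O(MR^2e^{-2k/\sqrt R})$. This is at most $\kappa/G$ for some $k=O(\sqrt R\log(RMG_0))$, and Theorem \ref{th:main} applies. \qed

\subsection{Proof of Theorem \ref{th:student}}

Again take $s_t=1$. Put $y=\tan\vartheta$ with $\vartheta\in\mathcal Y=[-\pi/2,\pi/2]$, and use the standard Student law as reference probability. Then
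\[
\log p_u(\vartheta)=\frac\nu2\log v-\frac{\nu+1}2\log\frac{\nu v\cos^2\vartheta+(\sin\vartheta-m\cos\vartheta)^2}{\nu\cos^2\vartheta+\sin^2\vartheta}.
\]
Neither the numerator nor the denominator vanishes. Hence this function is smooth in $(m,v,\vartheta)$ and {\bf (A2)} holds.

Let $\Phi_\nu$ be the Student distribution function. For a law of $y$, let $Q_0$ and $Q_1$ be the probabilities of $\{y\le0\}$ and $\{y\le1\}$. Both are $1$-Lipschitz in total variation. Under $p_u$,
\[
v^{-1/2}=\Phi_\nu^{-1}(Q_1)-\Phi_\nu^{-1}(Q_0),\qquad m=-\sqrt v\,\Phi_\nu^{-1}(Q_0).
\]
Define $\pi$ by these formulas, clipping $Q_0$, $Q_1$, $v^{-1/2}$ and $m$ in turn to the compact intervals that they describe as $u$ ranges over $U$. The first two intervals lie in $(0,1)$ and the third in $(0,\infty)$. So $\pi$ is Lipschitz and $\pi(p_u)=u$. Proposition \ref{prop:lik} and Theorem \ref{th:main} apply. \qed

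\subsection{Proof of Theorem \ref{th:hard}}

\emph{Part 1.} We have $\partial_v\psi=(v-y^2)/v^2$ and $\partial_v^2\psi=(2y^2-v)/v^3$. For $R\le2$ the losses are convex, and online gradient descent is efficient.

Let $R>2$ and $v_0=(R+2)/2$, so that $2<v_0<R$. Take a graph on $d$ vertices with adjacency matrix $\mathsf A$ and independence number $\alpha$. By the theorem of \cite{MS}, the minimum of $q(x)=x^T(I+\mathsf A)x$ on the simplex $\{x\ge0,\|x\|_1=1\}$ is $1/\alpha$.

Let $\mathbf e_1,\dots,\mathbf e_d$ be the canonical basis. We list pairs $(\mathbf c,\varsigma)$: two copies of $(\mathbf e_i,+1)$ for each vertex $i$, and the pairs $(\mathbf e_i+\mathbf e_j,+1)$ and $(\mathbf e_i-\mathbf e_j,-1)$ for each edge $ij$. There are $n\le2d^2$ pairs, and
\[
\sum_{(\mathbf c,\varsigma)}\varsigma\,(\mathbf c^Tx)^2=2q(x).
\]
Let $0<\epsilon\le1\wedge(R-v_0)$. To each pair we associate the two observations
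\[
z=\frac{(v_0-1)\mathbf 1\pm\epsilon\mathbf c}{R-1}\in[0,1]^d,\qquad y^2=\frac{v_0}2+\varsigma\Big(\frac{v_0}2-1\Big)\in[1,R].
\]
We add $2n\lceil2R^2/(R-v_0)\rceil$ copies of the observation $z=(v_0-1)\mathbf 1/(R-1)$, $y^2=R$. Let $Q(x)$ be the total loss of $x$ on this sample, which has size $O(d^2)$.

For $x\in\K$, let $x'=x+(1-\|x\|_1)\mathbf e_1$ and $\Delta=(v_0-1)(1-\|x\|_1)$. Moving from $x$ to $x'$ increases each of the first $2n$ variances by an amount in $[0,2\Delta]$, and there $\partial_v\psi\le1$. It increases the other variances by $\Delta$, up to $v_0$, and there $\partial_v\psi\le-(R-v_0)/R^2$. Hence $Q(x')\le Q(x)$.

On the simplex, the first $2n$ variances are $v_0\pm\epsilon\mathbf c^Tx$ and the others equal $v_0$. For the former, $\partial_v^2\psi(v_0,y^2)=\varsigma\gamma$ with $\gamma=(v_0-2)/v_0^3>0$. The odd Taylor terms cancel, so that
\[
Q(x)=Q_0+2\gamma\epsilon^2q(x)+O(d^2\epsilon^4)
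\]
on the simplex, with $Q_0$ independent of $x$. Take $\epsilon=c_R/d^2$, with $c_R$ a rational so small that the last term is at most $\gamma\epsilon^2/(4d^2)$ in absolute value. Then
\begin{equation}\label{eq:near}
Q(x)\le\min_\K Q+\frac{\gamma\epsilon^2}{2d^2}\quad\Longrightarrow\quad\frac1\alpha\le q(x')\le\frac1\alpha+\frac1{2d^2}\quad\Longrightarrow\quad\lceil1/q(x')\rceil=\alpha .
\end{equation}
Computing $\alpha$ is NP-hard, which proves the claim on the quasi-likelihood.

Now feed an efficient plug-in algorithm with $T$ independent uniform draws from the sample. The parameter $x_t$ is independent of the $t$-th draw, and the losses are bounded. By the regret guarantee and Azuma's inequality, with probability at least $1/2$,
\[
\frac1T\sum_{t\le T}Q(x_t)-\min_\K Q=O\big(d^2(d^cT^{-\beta}+T^{-1/2})\big).
\]
For $T$ a large enough polynomial in $d$, some $x_t$ then satisfies the premise of \eqref{eq:near}. Thus $\max_{t\le T}\lceil1/q(x_t')\rceil$ equals $\alpha$ with probability at least $1/2$, and it never exceeds $\alpha$. This places the independent set problem in RP.

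\medskip
\emph{Part 2.} Let $R=\lceil\exp(2^l(l+2))\rceil$ and $\eta_l=1/R$. Given a uniform $z\in\{0,1\}^d$ and its label, set $y^2=1$ if the label is $0$ and $y^2=R$ otherwise. We clip the forecasts to $[1,R]$. This makes the losses bounded and does not increase them.

If the labels are independent fair bits, every forecast has conditional expected loss at least $\log((R+1)/2)+1\ge\log R$.

Suppose that the label is the parity of the bits in a set $I$ of size $l$, flipped with probability $\eta_l$. Consider $x=\mathbf 1_I/l$. With probability $2^{-l}$ all the bits of $I$ vanish. Then $v(x)=1$ and the expected loss is at most $1+\eta_lR=2$. Otherwise $R/l\le v(x)\le R$ and the loss is at most $\log R+l$. So the expected loss of $x$ is at most
\[
(1-2^{-l})\log R+l+1\le\log R-1 .
\]

Run the algorithm for $T=C_ld^{c/\beta}$ steps, with $C_l$ large, and compare its average loss with $\log R-1/2$. By the regret guarantee and Azuma's inequality, this test is correct with probability at least $2/3$ in both cases. Its running time is $O(d^{c+c^2/\beta})$, and the exponent does not depend on $l$. \qed

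\section{Auxiliary results}\label{sec:aux}

Both lemmas use Ville's inequality: a non-negative supermartingale started at $1$ stays below $\delta^{-1}$ at all times with probability at least $1-\delta$.

\subsection{A bound for ONS that is uniform in the competitor}

\begin{lemma}\label{lem:ons}
Assume {\bf (A1)}. Let $(h_t)$ be adapted with $\E_{t-1}[e^{\|h_t\|/\Gamma}]\le2$, where $\Gamma\ge6\kappa\sqrt r$, and let $(x_t)$ follow the ONS recursion of Algorithm \ref{alg}. With probability at least $1-2\delta$, for all $T\ge1$ and $x\in\K$,
\[
\sum_{t\le T}\Big(\bar h_t^TZ_t(x_t-x)-\kappa\|Z_t(x_t-x)\|^2\Big)\le\mathcal R_T^{ons}:=\kappa r+\frac{5\Gamma^2}\kappa\Big(d\log(3\sqrt r\,BT)+2\log\delta^{-1}\Big).
\]
\end{lemma}
\begin{proof}
Let $\lambda=\kappa/(5\Gamma^2)$, so that $3\sqrt r\lambda\le1/(2\Gamma)$. Since $y^2\le\frac52e^{y/2}$ for $y\ge0$,
\begin{equation}\label{eq:mom}
\E_{t-1}\big[\|h_t\|^2e^{3\sqrt r\lambda\|h_t\|}\big]\le5\Gamma^2=\kappa/\lambda .
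\end{equation}
Let $\mathcal S=\K-\K$. It contains $\K$, and $\|Z_tz\|\le\sqrt r$ for $z\in\mathcal S$.

\emph{Observed terms.} Write $\|z\|_A^2=z^TAz$ and
\[
\xi_t=h_t^TZ_t(x_t-x_{t+1})-\tfrac12\|x_t-x_{t+1}\|_{A_t}^2 .
\]
The optimality of $x_{t+1}$ gives $\xi_t\ge0$ and
\[
h_t^TZ_t(x_t-x)\le\xi_t+\tfrac12\|x-x_t\|_{A_t}^2-\tfrac12\|x-x_{t+1}\|_{A_t}^2 .
\]
Summing over $t$ and using $\|x-x_1\|_{A_0}^2\le\kappa$, we get
\begin{equation}\label{eq:o1}
\sum_{t\le T}\Big(h_t^TZ_t(x_t-x)-\frac\kappa2\|Z_t(x_t-x)\|^2\Big)\le\frac\kappa2+\sum_{t\le T}\xi_t .
\end{equation}
The quantity $\rho_t=\kappa\tr(Z_tA_t^{-1}Z_t^T)$ is predictable and is at most $\log(\det A_t/\det A_{t-1})$. We have both $\xi_t\le\rho_t\|h_t\|^2/(2\kappa)$ and $\xi_t\le\sqrt r\|h_t\|$. Using $e^y\le1+ye^y$ and \eqref{eq:mom}, we obtain $\E_{t-1}[e^{\lambda\xi_t}]\le1+\rho_t/2$. By Ville's inequality, with probability $1-\delta$, for all $T$,
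\begin{equation}\label{eq:o2}
\lambda\sum_{t\le T}\xi_t\le\frac12\sum_{t\le T}\rho_t+\log\delta^{-1}\le\frac d2\log(1+rB^2T)+\log\delta^{-1}.
\end{equation}

\emph{Martingale terms.} For $x'\in2\mathcal S$, let $v_t=Z_t(x_t-x')$, so that $\|v_t\|\le3\sqrt r$, and let
\[
V_T(x')=\sum_{t\le T}\Big((\bar h_t-h_t)^Tv_t-\frac\kappa2\|v_t\|^2\Big).
\]
The inequality $e^y\le1+y+y^2e^{|y|}/2$ and \eqref{eq:mom} give
\[
\E_{t-1}[e^{-\lambda h_t^Tv_t}]\le\exp\big(-\lambda\bar h_t^Tv_t+\lambda\kappa\|v_t\|^2/2\big).
\]
Hence $e^{\lambda V_T(x')}$ is a supermartingale, and so is its uniform average over $x'\in2\mathcal S$. With probability $1-\delta$ this average stays below $\delta^{-1}$.

On this event, fix $T$ and $x\in\K$. The set $x+T^{-1/2}\mathcal S$ is contained in $2\mathcal S$ and has relative volume $(2\sqrt T)^{-d}$. It is symmetric about $x$, so the average of the quadratic function $V_T$ over it is at least $V_T(x)-\kappa r/2$. By Jensen's inequality,
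\begin{equation}\label{eq:o3}
\lambda\big(V_T(x)-\kappa r/2\big)\le d\log(2\sqrt T)+\log\delta^{-1}.
\end{equation}
The sum in the lemma is $V_T(x)$ plus the left-hand side of \eqref{eq:o1}. We conclude with \eqref{eq:o2}, \eqref{eq:o3} and $4T(1+rB^2T)\le9rB^2T^2$.
\end{proof}

\subsection{A stochastic regret bound for matrix BOA}

\begin{lemma}\label{lem:boa}
Let $(X_t)$ be adapted symmetric $N\times N$ matrices with $\eta\|X_t\|\le1/4$, and define $S_t$ and $W_t$ as in Algorithm \ref{alg}. With probability at least $1-2\delta$, for all $T\ge1$ and all unit vectors $w$,
\[
\sum_{t\le T}\big(\tr(W_t\bar X_t)-w^T\bar X_tw\big)\le\eta\sum_{t\le T}\big(\|X_tw\|^2+\|(X_t-\bar X_t)w\|^2\big)+\frac2\eta\log\frac N\delta .
\]
\end{lemma}
\begin{proof}
We have $e^{y-y^2}\le1+y$ for $|y|\le1/2$. Together with the Golden-Thompson inequality $\tr e^{S+S'}\le\tr(e^Se^{S'})$, this gives, for symmetric $S$ and $Y$ with $\|Y\|\le1/2$,
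\begin{equation}\label{eq:gt}
\tr e^{S+Y-Y^2}\le\tr\big(e^S(I+Y)\big).
\end{equation}
Also $\tr e^S\ge e^{w^TSw}$ for every unit vector $w$.

Take $Y=-\eta X_t$ in \eqref{eq:gt}. It gives $\E_{t-1}[\tr e^{S_t}]\le(1-\eta\tr(W_t\bar X_t))\tr e^{S_{t-1}}$. Thus
\[
N^{-1}\,\tr (e^{S_T})\,\exp\Big(\eta\sum_{t\le T}\tr(W_t\bar X_t)\Big)
\]
is a supermartingale started at $1$. With probability $1-\delta$, for all $T$ and $w$,
\[
\eta\sum_{t\le T}\big(\tr(W_t\bar X_t)-w^TX_tw\big)\le\eta^2\sum_{t\le T}\|X_tw\|^2+\log(N/\delta).
\]

Next take $Y_t=\eta(X_t-\bar X_t)$, which is conditionally centered and has norm at most $1/2$. By \eqref{eq:gt}, $N^{-1}\tr\exp\big(\sum_{t\le T}(Y_t-Y_t^2)\big)$ is a supermartingale started at $1$. With probability $1-\delta$, for all $T$ and $w$,
\[
\eta\sum_{t\le T}w^T(X_t-\bar X_t)w\le\eta^2\sum_{t\le T}\|(X_t-\bar X_t)w\|^2+\log(N/\delta).
\]
Adding the two bounds proves the lemma.
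\end{proof}

\end{document}
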